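# Distributed Online Stochastic Convex-Concave Optimization: Linear Speedup and Additive Network Cost in Dynamic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ agents that track the saddle points of a nonsmooth, time-varying convex-concave loss, using one stochastic subgradient per agent and round. In the existing dynamic regret bounds, a network factor multiplies $\sqrt{T(1+V_T)}$, where $T$ is the horizon and $V_T$ is the path-variation. We show that this factor can be removed. Without knowing $V_T$, our algorithm attains expected dynamic saddle point regret
$$\mathcal O\Big(\sqrt{nT(1+V_T)}+p^{11}(p+\ln nT)^2\,nD(1+V_T)\Big),$$
where $p$ is the dimension and $D$ is the number of rounds needed to compute a sum over the network. The leading term has no network, dimension or logarithmic factor, and it is optimal up to an absolute constant. In fixed dimension, the second term is optimal up to $\ln^2(nT)$ on every fixed connected undirected graph, for any number of consensus steps per round.

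**Index Terms.** Distributed optimization, online convex-concave optimization, dynamic regret, linear speedup, lower bounds.

## I. Introduction

Online convex optimization [2] models decisions that must be made before their cost is known. In robust tracking and zero-sum games the cost has a min-max structure, which leads to online convex-concave optimization (OCCO). Over a network, the problem at round $t$ is
$$\min_{x\in X}\max_{y\in Y} f_t(x,y),\qquad f_t=\sum_{i=1}^n f_{i,t}. \tag{1}$$
Here $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ are compact and convex, and only agent $i$ can query the convex-concave function $f_{i,t}$.

Fix a saddle point $(x_t^*,y_t^*)$ of each $f_t$, with value $f_t^*$. Following Zhang, Zhang, Yuan, Xu and Lau [1], we evaluate agent $j$ by
$$\textbf{ESP-Regret}_d^j(T)=\Big|\mathbb E\sum_{t=1}^T\big[f_t(x_{j,t},y_{j,t})-f_t^*\big]\Big|. \tag{2}$$
Given predictive mappings $B_t$ and $C_t$, the path-variation is
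$$V_T=\max\Big\{\sum_{t=1}^T\|x_{t+1}^*-B_tx_t^*\|,\ \sum_{t=1}^T\|y_{t+1}^*-C_ty_t^*\|\Big\}.$$

With step sizes tuned to $V_T$, Theorem 1 of [1] gives the order $n^2\sqrt{T(1+V_T)/(1-\sigma)}$, where $\sigma$ is the consensus rate. Our aim is to find the correct dependence on $n$ and on the network.

**Table I. Dynamic regret bounds for nonsmooth losses** ($\rho$ is the spectral gap).

| Reference | Loss | Needs $V_T$ | Bound |
|---|---|---|---|
| [1] | convex-concave | yes | $\mathcal O\big(n^2\sqrt{T(1+V_T)/(1-\sigma)}\big)$ |
| [10] | convex | no | $\tilde{\mathcal O}\big(n\rho^{-1/4}\sqrt{T(1+V_T)}\big)$ |
| Theorem 1 | convex-concave | no | $\mathcal O\big(\sqrt{nT(1+V_T)}\big)+\tilde{\mathcal O}\big(\mathrm{poly}(p)\,nD(1+V_T)\big)$ |
| Theorem 2 (fixed graphs) | convex | – | $\Omega\big(\sqrt{nT(1+V_T)}+n\min\{T,D(1+V_T)\}\big)$ |

### A. Literature Review

For one agent and convex losses, Yang *et al.* [4] obtained the optimal dependence on $T$ and $V_T$ under noisy gradients. Zhang *et al.* [5] adapted to an unknown path length by combining step sizes. Meng *et al.* [6] proved adaptive bounds for the duality gap in centralized OCCO, and Vyas and Bullins [7] studied curved min-max losses.

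Distributed tracking with a dynamical model was analyzed in [8], and distributed OCCO in [3], [1]. For convex losses on a fixed graph, Wan *et al.* [9] proved the nearly optimal static regret $\tilde{\mathcal O}(n\rho^{-1/4}\sqrt T)$. This was extended to dynamic regret in [10] and to compressed messages in [11]. The lower bounds in these works concern general comparators. They leave room for improvement in (2), whose comparator solves each round's problem.

Speedups from parallel agents are known for smooth stochastic losses [12], [13]. For a fixed nonsmooth objective, the costs of communication and of gradient queries can be separated [14], [15]. We obtain both effects for nonsmooth losses that may change arbitrarily.

Several of our tools are borrowed:

- The potential is a variant of the work-function Steiner point [16], [17] and of follow-the-perturbed-leader [18].
- Paying for exploration with estimated curvature comes from bandit convex optimization [19], [20].
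- Our gradient correction imitates the extragradient step [21].
- We use truncated means in the manner of Catoni [22], blocking [9], interleaved learners [23], and a grid of step sizes [5].

### B. Contributions

1) We prove a bound on (2) in which the network enters additively. Its leading term improves on [1] by a factor of order $n^{3/2}(1-\sigma)^{-1/2}$. Already for convex minimization, it improves on [10] by a factor of order at least $\sqrt n\,\rho^{-1/4}$.

2) We construct a curvature penalty whose estimation noise remains Lipschitz however elongated the exploration region is. Together with a reweighting that simulates an extragradient step, it cancels the second-order cost of the mean gradient. Only the noise remains, and the noise averages over agents and rounds.

3) We prove lower bounds on every fixed connected undirected graph. They show that multiple consensus steps can improve only the additive term, and that this term must grow polynomially with the dimension.

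### C. Notations

The norm $\|\cdot\|$ is Euclidean, $\|v\|_\Omega^2=v^\top\Omega v$, and $\|E\|_\infty$ is the largest absolute entry of a matrix $E$. We write $z_+=\max\{z,0\}$ and $p=\max\{d,m\}$. Bounds on derivatives of locally Lipschitz functions hold almost everywhere. A prime marks a quantity of the $y$-player, who minimizes $-f$.

## II. Preliminaries

### A. Graph Theory and Basic Assumptions

After round $t$, agents send messages along the edges of a directed graph $\mathcal G_t$ on $\{1,\dots,n\}$. They know $n$, $T$ and the constant $Q$ below.

**Assumption 1.** For every $k\ge0$, the union of $\mathcal G_{kQ+1},\dots,\mathcal G_{(k+1)Q}$ is strongly connected.

Call $D$ an *aggregation time* if, within any $D$ consecutive rounds, all agents can learn the sum of vectors that they held beforehand.

**Lemma 1.** With one exchange per round, $D=n^2Q$ is an aggregation time using one vector per message. With $n$ vectors per message, so is $D=nQ$.

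*Proof:* Any $nQ$ consecutive rounds contain $n-1$ of the windows in Assumption 1. In each window, a relayed vector reaches a new agent unless all agents have it. Broadcast the $n$ vectors successively or simultaneously. $\square$

**Assumption 2.** The sets $X,Y$ have diameter at most $1$, and the losses are fixed in advance. Given the past and its own randomness, agent $i$ receives unbiased estimates of subgradients of $f_{i,t}(\cdot,y_{i,t})$ and $-f_{i,t}(x_{i,t},\cdot)$ at its decision. The subgradients are fixed measurable selections, and each estimate has second moment at most $1$. Given the past, the pairs (private randomness, oracle answer) of different agents are independent.

Thus $f_{i,t}$ is $1$-Lipschitz in each variable. General diameters $M_X,M_Y$ and gradient bounds $L_X,L_Y$ reduce to this case by scaling. The regret is then multiplied by $\max\{L_XM_X,L_YM_Y\}$, and variations are measured in diameters. Remark 2 treats dependent noise.

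**Assumption 3.** The mappings $B_t:X\to X$ and $C_t:Y\to Y$ are affine, nonexpansive, fixed in advance, and known to all agents by the end of round $t$.

By passing to affine hulls, we assume that $X$ and $Y$ have nonempty interior. A singleton is replaced by an interval on which the losses do not depend.

### B. Perturbed Work Functions

Let $\theta\in\mathbb R^d$ have density $\pi(\theta)\propto e^{-\Lambda\|\theta\|}$, where $\Lambda\ge d$. For a continuous $w:X\to\mathbb R$, define
$$G_w(\theta)=\max_{u\in X}\{w(u)+\langle\theta,u\rangle\},\qquad \Phi(w)=\mathbb E\,G_w(\theta).$$
The maximizer $U_w=\nabla G_w(\theta)$ is almost surely unique. Since $\mathbb E\theta=0$, we have $\Phi(w)\ge\max w$ and $\Phi(0)\le\mathbb E\|\theta\|=d/\Lambda\le1$.

The law of $U_w$ lies in no hyperplane. Indeed, if $\langle v,U_w\rangle$ is constant, then $t\mapsto G_w(tv)$ is affine. Letting $t\to\pm\infty$ shows that $\langle v,\cdot\rangle$ is constant on $X$, so $v=0$.

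A *state* is a pair $(w,c)$ with $c\in X$. Its *potential* is $\Phi(w)$, and its *score* is $S(u)=w(u)-\frac12\|u-c\|^2$. It is *centered* if $c=\mathbb EU_w$. We use two operations:
$$\mathcal C(w,c)=\big(w+\langle h,\cdot-c\rangle+\tfrac12\|h\|^2,\ c-h\big),$$
where $h$ minimizes $\Phi(w+\langle h,\cdot-c\rangle)+\frac12\|h\|^2$, and
$$\mathcal T_B(w,c)=\Big(u\mapsto\max_{v\in X}\{w(v)-\|u-Bv\|\},\ Bc\Big).$$

**Lemma 2.**

(i) $\mathcal C$ returns a centered state, preserves the score, and does not increase the potential.

(ii) If $B:X\to X$ is affine and nonexpansive, then $\mathcal T_B$ increases the potential by at most $2^de^{-\Lambda/2}$. The new score satisfies $S^+(v)\ge S(u)-2\|v-Bu\|$ for all $u,v\in X$.

(iii) Let $(w,c)$ be centered and $\gamma>0$. Write the potential of $\mathcal C(w-\gamma\ell,c)$ as $\Phi(w)+\gamma\Delta(\ell)$. Then $\Delta(0)=0$, and $\Delta$ is $1$-Lipschitz for the supremum norm on $X$. Suppose that $\ell=\langle v,\cdot\rangle+\ell_1$, where $\ell_1$ is Lipschitz on $\mathbb R^d$ with $|\partial_j\ell_1|\le\alpha_j+\alpha_0$ and $2d\Lambda\gamma\alpha_j\le1$ for $1\le j\le d$. Then, for every $z\in X$,
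$$0\le\Delta(\ell)+\mathbb E\ell(U_w)\le\gamma\Big[\tfrac12\|v\|^2+6d\Lambda\sum_{j=1}^d\alpha_j^2\,\mathbb E|(U_w-z)_j|+4d^2\Lambda\alpha_0^2\Big]. \tag{3}$$

*Proof:* See Appendix A.

### C. Exploration Ellipsoids

Let $U\in X$ have mean $c$ and a law that lies in no hyperplane. Then $v\mapsto\mathbb E|\langle v,U-c\rangle|$ is a norm. By John's theorem [24], every norm on $\mathbb R^d$ is within a factor $\sqrt d$ of an ellipsoidal norm. Hence there is a symmetric positive definite $R$ with
$$\|Rv\|\le\mathbb E|\langle v,U-c\rangle|\le\sqrt d\,\|Rv\|\quad\text{for all }v. \tag{4}$$
Since $\max_{u\in X}\langle v,u-c\rangle\ge\mathbb E\langle v,U-c\rangle_+\ge\|Rv\|/2$, the set $X$ contains $c+R\xi/2$ whenever $\|\xi\|\le1$.

Choose orthonormal coordinates with $c=0$ and $R=\mathrm{diag}(r_1,\dots,r_d)$, where $r_1\le\dots\le r_d\le1$. Put
$$\lambda_{jk}=\min\{1,r_k/r_j\},\qquad \mathcal N_k(u)=r_k+\sum_j\lambda_{jk}|u_j|.$$
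Then $\mathcal N_k$ is nondecreasing in $k$, $|\partial_j\mathcal N_k|\le1$, and $\mathcal N_k\le2\sqrt d$ on $X$.

**Lemma 3.** There is a locally Lipschitz map $\phi:\mathbb R^d\to\mathbb R^d$ such that $|\phi_k|\le\frac12$, $|\partial_j\phi_k|\le1/\mathcal N_k$, and the matrix $\mathbb E[\phi(U)(R^{-1}U)^\top]$ is symmetric and $\succeq I/(32d^6)$.

*Proof:* See Appendix B, which gives $\phi$ explicitly.

## III. Distributed Work-Function Algorithm for Convex-Concave Optimization

### A. Algorithm Design

We may assume $D\le T$, since (2) never exceeds $2nT$. Set $N=nD$, $J=\lfloor T/D\rfloor$, and
$$\Lambda=200(p+\ln nT),\quad \kappa=\frac1{40p^2\Lambda},\quad \delta=\frac{\kappa}{128p^6},\quad \eta=\frac{\delta}{450p^{3/2}},$$
$$\gamma_*=\frac{\eta}{12p^{3/2}\Lambda},\quad \gamma_0=\min\{\gamma_*,\sqrt{N/J}\},\quad \beta=2\sqrt{\Lambda/N}.$$
We have $1/\gamma_*<3\cdot10^7p^{11}\Lambda^2$ and $4\ln\Lambda\le\Lambda/8$. Taking logarithms then verifies
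$$2^pe^{-\Lambda/2}\le\gamma_*^2/(nT)\le\gamma_0^2/N. \tag{5}$$

Time is divided into blocks of $D$ rounds. The odd and even blocks form two separate *threads*, so that one thread communicates while the other plays. For each player, a thread keeps one centered state $(w_l,c_l)$ for every step size $\gamma_l=2^l\gamma_0\le\gamma_*$, $l\ge0$. Initially $w_l=0$. All agents hold identical copies of the states.

**Algorithm 1.** The steps for one block are stated for the $x$-player. The $y$-player acts symmetrically.

1) *Mixture.* If the thread has made $\nu$ updates, set
$$Z_l=\frac{\Phi(w_l)}{\gamma_l}-\frac{225\nu\gamma_l}{N},\qquad q_l\propto2^{-l}e^{\gamma_0Z_l},\qquad \bar\gamma=\sum_lq_l\gamma_l,$$
where $\sum_lq_l=1$. Let $U$ equal $U_{w_l}$ with probability $q_l$. Take $c,R,\phi$ and the coordinates from Section II-C. Define
$$\Omega=\mathrm{diag}(\min\{\bar\gamma,\eta r_j\}),\qquad P=50(d+2)\delta^{-1}R^{-1}\Omega.$$

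2) *Decisions.* Let $t_0$ be the first round of the block. Put $B_{t:t_0}=B_{t-1}\circ\dots\circ B_{t_0}$, which is the identity for $t=t_0$, and define $C_{t:t_0}$ likewise. For each of the $N$ *samples* $a=(i,t)$, agent $i$ draws $\xi_a$ and $\xi_a'$ independently and uniformly from the unit balls. It plays
$$x_{i,t}=B_{t:t_0}(c+\delta R\xi_a),\qquad y_{i,t}=C_{t:t_0}(c'+\delta R'\xi_a').$$
The chain rule turns its oracle answer into stochastic subgradients $\tilde g_a,\tilde g_a'$ for $f_a(x,y)=f_{i,t}(B_{t:t_0}x,C_{t:t_0}y)$. Their second moments are still at most $1$.

3) *Aggregation.* During the next block, the agents compute
$$\hat s=\frac1N\sum_a\tilde g_a-\frac1{N^2}\sum_{a\ne b}\tilde g_a\langle\xi_a',P'\tilde g_b'\rangle,$$
$$\hat H=\frac1N\sum_a\tilde g_a\xi_a^\top,\qquad \check H=\frac1N\sum_a\mathrm{clip}(\tilde g_a\xi_a^\top).$$
Here clip truncates each entry to $[-\sqrt{N/\Lambda},\sqrt{N/\Lambda}]$. The double sum is a product of two sums minus its diagonal. Therefore one aggregation of $\mathcal O(p^2)$ numbers suffices.

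4) *Surrogate loss.* For a matrix $E$, let $A_k[E](u)=\sum_j\lambda_{jk}E_{\min(j,k),\max(j,k)}\,u_j$. Define
$$\Pi_k=\phi_kA_k[\hat H-\check H]+\max\big\{\phi_kA_k[\check H],\ |A_k[\check H]|-2\beta\mathcal N_k\big\},$$
$$\hat\ell(u)=\langle\hat s,u\rangle+\kappa\sum_k\Pi_k(u).$$

5) *Update.* Replace each state by $\mathcal C\,\mathcal T_B\,\mathcal C(w_l-\gamma_l\hat\ell,c_l)$, where $B=B_{t_0+2D:t_0}$.

### B. Main Convergence Results

In Lemmas 4–6, we fix a complete block and condition on everything before it. Let $\overline{\mathbb E}$ average over a uniform sample index $a$ and independent uniform $\xi,\xi'$. Write $x=c+\delta R\xi$ and $y=c'+\delta R'\xi'$, and let $g_a=g_a(x,y)$ be the mean oracle answer. Define
$$\bar f=\frac1N\sum_af_a,\quad \bar g=\overline{\mathbb E}g_a,\quad H=\overline{\mathbb E}[g_a\xi^\top],\quad M=\overline{\mathbb E}[g_a\xi'^\top],$$
$$\tau=\mathrm{tr}(RH),\qquad s=\bar g-MP'\bar g'.$$
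The estimation errors are $\hat\varepsilon=\|\hat H-H\|_\infty$, $\check\varepsilon=\|\check H-H\|_\infty$ and $\varepsilon=4\beta+2\hat\varepsilon+3\check\varepsilon$.

**Lemma 4.**

(i) $RH$ is symmetric positive semidefinite, and $A_k(u):=A_k[H](u)=\sum_jH_{jk}u_j$. Moreover, $\sum_k|H_{jk}|\le\sqrt d$ and $\sum_{j,k}r_j|H_{jk}|\le d\tau$.

(ii) $\|P\|\le1/(3\sqrt p)$, $\|s\|\le\frac43$, and $\|s\|_\Omega\le\|\bar g\|_\Omega+\frac13\|\bar g'\|_{\Omega'}$.

(iii) $\mathbb E\hat H=H$, $\mathbb E\|\hat s-s\|^2\le4/N$, $\mathbb E\varepsilon^2\le361\Lambda/N$, and $\mathbb E(\check\varepsilon-\beta)_+\le2d^2e^{-\Lambda}$.

**Lemma 5.** For every $u\in X$,
$$-\mathbb E\hat\ell(u)\ge\overline{\mathbb E}\bar f(x,y)-\max_{v\in Y}\bar f(u,v)+50\|\bar g'\|_{\Omega'}^2-2\delta\tau-\frac{\delta\tau'}2-\frac{\bar\gamma+100\bar\gamma'}N.$$

**Lemma 6.** Let $\mathcal P=\gamma_0^{-1}\ln\sum_l2^{-l-1}e^{\gamma_0Z_l}$, and let $\mathcal P^+$ be its value after the update. Then
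$$\mathbb E\mathcal P^+-\mathcal P\le20\|\bar g\|_\Omega^2+3\|\bar g'\|_{\Omega'}^2-3\delta\tau-\frac{203\bar\gamma}N.$$

*Proofs:* See Appendices C–E.

Every cost in Lemmas 5 and 6 is offset by a larger gain of one of the two players. This gives the main result.

**Theorem 1.** Let Assumptions 2 and 3 hold, and let $D$ be an aggregation time. For every agent $j$, Algorithm 1 satisfies
$$\textbf{ESP-Regret}_d^j(T)\le1400\sqrt{nT(1+V_T)}+\frac{37}{\gamma_*}\,nD(1+V_T), \tag{6}$$
where $1/\gamma_*=\mathcal O\big(p^{11}(p+\ln nT)^2\big)$.

*Proof:* Fix a thread. Unindexed sums below run over its complete blocks. After the last such block, we perform a virtual update with the identity as $B$ and keep the comparator unchanged.

Within a block, all agents have the same conditional law of decisions. The thread therefore contributes $N\mathcal E$ to the expectation in (2), where
$$\mathcal E=\mathbb E\sum\Big[\overline{\mathbb E}\bar f(x,y)-\frac1N\sum_{t\in\text{block}}f_t^*\Big].$$

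In each block take the comparator $u=x_{t_0}^*$, and put $\upsilon=\sum_{t\in\text{block}}\|x_{t+1}^*-B_tx_t^*\|$. Nonexpansiveness gives $\|x_t^*-B_{t:t_0}u\|\le\upsilon$ throughout the block. Since $f_t(x_t^*,\cdot)\le f_t^*$, it follows that
$$\max_{v\in Y}\bar f(u,v)\le\frac1N\sum_{t\in\text{block}}f_t^*+\upsilon. \tag{7}$$

Follow the score of state $l$ along these comparators. It starts at no less than $-\frac12$. Each update adds $-\gamma_l\hat\ell(u)$, and by Lemma 2(ii) the prediction steps lose at most $2V_T$ in total. The final score is at most the final potential, so
$$-\gamma_l\sum\hat\ell(u)\le\Phi(w_l^{\rm end})+\tfrac12+2V_T.$$
Also $Z_l\le\mathcal P+(l+1)/\gamma_0$ at all times, the initial $\mathcal P$ is at most $1/\gamma_0$, and $\sum\upsilon\le V_T$. Hence
$$\sum\big[\upsilon-\hat\ell(u)-(\mathcal P^+-\mathcal P)\big]\le\mathcal R:=\min_l\Big\{\frac{l+2}{\gamma_0}+\frac{3(1+V_T)}{\gamma_l}+\frac{225J\gamma_l}N\Big\}. \tag{8}$$

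Define the nonnegative quantities
$$\mathcal Y=\mathbb E\sum\Big[20\|\bar g'\|_{\Omega'}^2+\frac{\delta\tau}2+\frac{100\bar\gamma}N\Big],\qquad \mathcal Y'=\mathbb E\sum\Big[20\|\bar g\|_{\Omega}^2+\frac{\delta\tau'}2+\frac{100\bar\gamma'}N\Big].$$
Lemmas 5 and 6, together with (7) and (8), give the first inequality below. The same argument for the $y$-player gives the second:
$$\mathcal E+2\mathcal Y-\mathcal Y'\le\mathcal R,\qquad-\mathcal E+2\mathcal Y'-\mathcal Y\le\mathcal R.$$
Adding twice either inequality to the other yields $|\mathcal E|\le3\mathcal R$.

It remains to bound $\mathcal R$. If $\gamma_0=\gamma_*$, take $l=0$. Otherwise $\gamma_0^2=N/J$, so $(l+2)/\gamma_0\le2J\gamma_l/N$, and we take the largest $\gamma_l\le\min\{\gamma_*,\gamma_0\sqrt{1+V_T}\}$. In both cases,
$$\mathcal R\le233\sqrt{J(1+V_T)/N}+6(1+V_T)/\gamma_*.$$
The two threads contribute at most $6N\mathcal R$ to (2), and an incomplete last block contributes at most $2N$. Since $NJ\le nT$, (6) follows. $\square$

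**Corollary 1.** Let Assumptions 1–3 hold. Fix $n,Q,p$, and suppose that $1+V_T=o(T/\ln^4T)$. With one exchange of $\mathcal O(p^2)$ numbers per round,
$$\textbf{ESP-Regret}_d^j(T)\le(1400+o(1))\sqrt{nT(1+V_T)}.$$

*Proof:* Take $D=n^2Q$ from Lemma 1 in (6). $\square$

**Remark 1.** For the averaged loss $f_t/n$, the leading term is of order $\sqrt{T(1+V_T)/n}$, which is a linear speedup. In [1], $1/(1-\sigma)\ge n^2Q$, so the tuned bound there is of order at least $n^3\sqrt{QT(1+V_T)}$.

**Remark 2.** Independence across agents, which [1] does not require, is needed only for the speedup. Without it, let the agents draw common $\xi,\xi'$ in each round from a shared seed, and let them aggregate each round's gradients, using vectors of length $\mathcal O(Dp)$. Treat each round as one sample of $f_t/n$. The proof then applies with $N=D$. It gives (6) with first term $1400\,n\sqrt{T(1+V_T)}$, which is still free of the network.

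**Remark 3.** For identity mappings, John's theorem extends (6) to arbitrary norms at a cost of $\sqrt p$, with no condition on a Bregman divergence. Mappings that are nonexpansive only in a non-Euclidean sense are allowed in [1] but are not covered here. Our constants are large and unoptimized. We count queries and messages, and make no claim about the cost of local computation.

## IV. Multiple Consensus Iterations

Now allow $K$ exchanges per round. If every $\mathcal G_t$ is strongly connected, as in [1, Section IV], relaying all vectors gives $D=\lceil n/K\rceil$ in (6).

On a fixed connected undirected graph with $n\ge2$ and diameter $D_{\mathcal G}$, put $D_K=\lceil D_{\mathcal G}/K\rceil$. Summing up a shortest-path tree and broadcasting the result gives $D\le2D_K$, with one vector per message. The next theorem shows that the resulting bound is nearly optimal. Its proof uses standard testing and delay arguments; compare [4], [9].

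**Theorem 2.** Fix such a graph. Let $X$ be the ball of radius $\frac12$ about the origin, let $B_t,C_t$ be identities, and let $0\le V\le T-1$. For every algorithm, even one that knows $V$ and sends unlimited messages, there are an agent $j$ and an instance satisfying Assumption 2 with $V_T\le V$ such that
$$\textbf{ESP-Regret}_d^j(T)\ge c_0\Big[\sqrt{nT(1+V)}+n\min\big\{T,\ \sqrt{D_KT(1+V)},\ \sqrt d\,D_K(1+V)\big\}\Big],$$
where $c_0>0$ is an absolute constant.

*Proof:* It suffices to obtain the two terms separately, on average over random instances. Our losses do not depend on $y$, so every summand of (2) is nonnegative. Put $L=\lfloor V\rfloor+1$. Each instance has at most $L$ epochs with a constant minimizer, followed by zero losses. Hence $V_T\le V$.

*Noise term.* Use epochs of length $h=\lfloor T/L\rfloor$, and put $\epsilon=1/(4\sqrt{nh})$. In each epoch draw a fresh uniform sign $\varsigma$ and set $f_{i,t}=\epsilon\varsigma x_1$. The oracle returns independent vectors $\pm e_1$ with mean $\epsilon\varsigma e_1$.

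The Kullback–Leibler divergence between the two laws of all answers in an epoch is
$$nh\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3nh\epsilon^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is below $\frac12$. Every decision in the epoch therefore has $\mathbb E[\varsigma x_1]\ge-\frac14$, whereas the minimum is $-\frac12$. The regret is at least $Lhn\epsilon/4\ge\sqrt{nT(1+V)}/32$.

*Network term.* Take two nodes at distance $D_{\mathcal G}$. One of them, $j$, has at least $n/2$ agents at distance at least $D_{\mathcal G}/2$. Call these agents far. Put
$$h=\lceil D_{\mathcal G}/(2K)\rceil\ge D_K/2,\qquad d_0=\max\{1,\min\{d,\lfloor T/(Lh)\rfloor\}\}.$$
An epoch consists of $d_0$ stretches of $h$ rounds and has fresh uniform signs $\varsigma_1,\dots,\varsigma_{d_0}$. The sequence is truncated at $T$. In stretch $k$, the far agents have loss $|x_k-\varsigma_k/(2\sqrt{d_0})|$ and the others have loss zero. Subgradients are exact. The point $(\varsigma_1,\dots,\varsigma_{d_0},0,\dots,0)/(2\sqrt{d_0})\in X$ has zero loss throughout the epoch.

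Only $(h-1)K<D_{\mathcal G}/2$ exchanges separate the first and last decisions of a stretch. The decisions of $j$ in stretch $k$ are thus independent of $\varsigma_k$. Its regret is at least $n\min\{T,Ld_0h\}/(4\sqrt{d_0})$. This equals $nT/4$ if $Lh>T$. Otherwise it is at least $\frac n4\min\{Lh\sqrt d,\sqrt{LhT/2}\}$. $\square$

**Corollary 2.** In the setting of Theorem 2 with $p$ fixed, the minimax value of $\max_j\textbf{ESP-Regret}_d^j(T)$ has order
$$\sqrt{nT(1+V)}+n\min\{T,\ D_K(1+V)\},$$
up to a factor $\mathcal O(\ln^2nT)$ on the second term only.

*Proof:* Combine Theorems 1 and 2 with the trivial bound $2nT$. $\square$

**Remark 4.** For $d\ge T/(D_K(1+V))\ge1$, Theorem 2 gives the lower bound $\Omega\big(n\sqrt{D_KT(1+V)}\big)$. An additive network term therefore cannot be free of the dimension.

## V. Conclusions

For nonsmooth distributed OCCO, the optimal leading term of the expected dynamic saddle point regret is $\sqrt{nT(1+V_T)}$. It is attained over time-varying directed networks with one exchange per round and without knowledge of $V_T$. The topology and the number of consensus steps affect only an additive term. The sharp dimension and logarithmic factors in that term, and an efficient implementation, remain open.

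## Appendix: Proofs of Lemmas

### A. Proof of Lemma 2

(i) Expanding the square shows that the score is unchanged. The optimality condition for $h$ says that the new mean maximizer is $c-h$. Comparing with $h=0$ bounds the potential.

(ii) Let $B_0$ be the linear part of $B$. For $u,v\in X$,
$$\langle\theta,u\rangle-\|u-Bv\|\le\langle\theta,Bv\rangle+(\|\theta\|-1)_+.$$
The new potential is therefore at most $\mathbb EG_w(B_0^\top\theta)+\mathbb E(\|\theta\|-1)_+$.

By the singular value decomposition, $B_0$ is a convex combination of orthogonal matrices. Convexity of $G_w$ and orthogonal invariance of $\pi$ bound the first term by $\Phi(w)$. The second term is at most $e^{-\Lambda/2}\mathbb Ee^{\Lambda\|\theta\|/2}=2^de^{-\Lambda/2}$.

The score bound follows from the definition of $\mathcal T_B$ and from $\frac12\|v-Bc\|^2\le\frac12\|u-c\|^2+\|v-Bu\|$.

(iii) The Lipschitz property is immediate. Write $U=U_w$ and $G=G_w$. Evaluating the perturbed maximum at $U$ and using $\mathbb EU=c$ proves the lower bound in (3). With (i), it also gives $\Delta(0)=0$.

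For the upper bound, choose $h=\gamma v$ in the minimization defining $\mathcal C$. This gives
$$\gamma\Delta(\ell)\le\Phi(w-\gamma\ell_1)-\Phi(w)-\gamma\langle v,c\rangle+\tfrac12\gamma^2\|v\|^2.$$
Let $h_1,\dots,h_{2d}$ be the vectors $2d\gamma\alpha_je_j$ and $2d\gamma\alpha_0e_j$ for $1\le j\le d$. Then
$$\gamma\ell_1(U)-\gamma\ell_1(u)\le\frac1{2d}\sum_k|\langle h_k,u-U\rangle|.$$
Consequently,
$$G_{w-\gamma\ell_1}(\theta)+\gamma\ell_1(U)\le\frac1{2d}\sum_k\max_\pm\big[G(\theta\pm h_k)\mp\langle h_k,U\rangle\big].$$
Both entries of each maximum are at least $G(\theta)$, so the maximum is at most their sum minus $G(\theta)$. Taking expectations,
$$\Phi(w-\gamma\ell_1)-\Phi(w)+\gamma\mathbb E\ell_1(U)\le\frac1{2d}\sum_k\Xi(h_k),$$
where $\Xi(h)=\mathbb E[G(\theta+h)+G(\theta-h)-2G(\theta)]$. By convexity,
$$\Xi(h)\le\mathbb E\langle h,\nabla G(\theta+h)-\nabla G(\theta-h)\rangle=\int\langle h,\nabla G(\theta)-z\rangle\,[\pi(\theta-h)-\pi(\theta+h)]\,d\theta.$$
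The bracket has $L^1$ norm at most $2\Lambda\|h\|$, so $\Xi(h)\le2\Lambda\|h\|^2$ for all $h$. If $\Lambda\|h\|\le1$, the bracket is at most $3\Lambda\|h\|\pi(\theta)$ in absolute value, so $\Xi(h)\le3\Lambda\|h\|\,\mathbb E|\langle h,U-z\rangle|$. Apply the first bound to the vectors with $\alpha_0$ and the second to the others. This gives (3). $\square$

### B. Proof of Lemma 3

Let $\omega=R^{-1}u$, $\omega^k=(\omega_k,\dots,\omega_d)$ and $n_k=\mathcal N_k/r_k$. Expectations are taken at $u=U$. We have $\|\omega^k\|\le n_k$ and $\|\partial_j(\omega^k/n_k)\|\le2/\mathcal N_k$. By (4), $\mathbb E|\omega_j|\le\sqrt d$, and so $\mathbb En_k\le2d^{3/2}$.

Put $\Gamma_k=\mathbb E[\omega^k(\omega^k)^\top/n_k]$. The Cauchy–Schwarz inequality and (4) give
$$v^\top\Gamma_kv\ge\frac{(\mathbb E|\langle v,\omega^k\rangle|)^2}{\mathbb En_k}\ge\frac{\|v\|^2}{2d^{3/2}}.$$
Let $\chi^k$ be $\Gamma_k^{-1}\omega^k/n_k$ preceded by $k-1$ zeros, and let $\chi^{d+1}=0$. Then $\mathbb E[\chi^k\omega_j]=e_j$ for $j\ge k$.

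Set $\zeta^k=\chi^k-\chi^{k+1}$ and $W_k=\mathbb E[\zeta^k\omega^\top]$. It follows that $\sum_kW_k=I$ and that $W_ke_j=0$ for $j>k$. Moreover,
$$\|\zeta^k\|\le4d^{3/2},\qquad\|\partial_j\zeta^k\|\le8d^{3/2}/\mathcal N_k,\qquad\|W_ke_j\|\le4d^2.$$

Define $\phi=(32d^5)^{-1}\sum_kW_k^\top\zeta^k$. Its $j$th component involves only indices $k\ge j$, for which $\mathcal N_k\ge\mathcal N_j$. This proves both pointwise bounds.

Finally, $\mathbb E[\phi\,\omega^\top]=(32d^5)^{-1}\sum_kW_k^\top W_k$, and $\|v\|^2=\|\sum_kW_kv\|^2\le d\sum_k\|W_kv\|^2$. $\square$

### C. Proof of Lemma 4

(i) Fix $a$ and $y$. The function $F(\xi)=f_a(c+\delta R\xi,y)$ is convex and Lipschitz, with $\nabla F=\delta Rg_a$ almost everywhere. Differentiating $\mathbb EF$ along rotations of $\xi$ gives $\mathbb E[\xi_k\partial_jF]=\mathbb E[\xi_j\partial_kF]$.

On every chord of the ball parallel to $v$, the function $\langle v,\nabla F\rangle$ is nondecreasing and $\langle v,\xi\rangle$ is symmetrically distributed. Hence $\mathbb E[\langle v,\nabla F\rangle\langle v,\xi\rangle]\ge0$.

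Thus $R\,\mathbb E_\xi[g_a\xi^\top]$ is symmetric positive semidefinite for every $a,y$, and so is $RH$. Symmetry gives the formula for $A_k$. The two sums are bounded using $\|\xi\|_1\le\sqrt d$ and $|(RH)_{jk}|\le\frac12[(RH)_{jj}+(RH)_{kk}]$.

(ii) We have $\|P\|\le150p\eta/\delta=1/(3\sqrt p)$ and $\|M\|\le1$, so $\|s\|\le\frac43$.

Integration by parts on the ball gives $\mathbb E[\xi'F]=\mathbb E[\frac12(1-\|\xi'\|^2)\nabla F]$ for Lipschitz $F$. The weight has mean $1/(m+2)$. Therefore, for all $a$, $u\in X$ and $v\in\mathbb R^m$,
$$\big|\mathbb E_{\xi'}[\langle\xi',P'v\rangle f_a(u,y)]\big|\le50\|\Omega'v\|. \tag{9}$$

Let $z=MP'e_k$ and $F(\xi)=\mathbb E_{\xi'}[\langle\xi',P'e_k\rangle\bar f(x,y)]$. Then $\mathbb E\nabla F=\delta Rz$, and $|F|\le50\Omega'_{kk}$ by (9). The divergence theorem gives $\|\mathbb E\nabla F\|\le d\sup|F|$. Thus
$$\|z\|_\Omega^2\le\eta\|z\|\,\|Rz\|\le\frac{1}{3\sqrt p}\cdot\frac{50d\eta}{\delta}\,\Omega'_{kk}\le\frac{\Omega'_{kk}}{9p}.$$
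Expanding $\bar g'$ in coordinates and applying Cauchy–Schwarz yields $\|MP'\bar g'\|_\Omega\le\frac13\|\bar g'\|_{\Omega'}$.

(iii) Order the samples by round and then by agent. By Assumption 2, the conditional means of $\tilde g_a$, $\tilde g_a'$, $\tilde g_a\xi_a^\top$ and $\tilde g_a\xi_a'^\top$ do not depend on earlier samples of the block. Orthogonality of martingale differences gives $\mathbb E\hat H=H$, $\mathbb E\hat\varepsilon^2\le1/N$, and $\mathbb E\|N^{-1}\sum_a\tilde g_a-\bar g\|^2\le1/N$.

Let $\mathsf X_a=\tilde g_a\xi_a'^\top P'$ and $\mathsf Y_a=\tilde g_a'$, with means $\bar{\mathsf X}_a$ and $\bar{\mathsf Y}_a$. Then $\sum_{a\ne b}(\mathsf X_a\mathsf Y_b-\bar{\mathsf X}_a\bar{\mathsf Y}_b)$ equals
$$\sum_a(\mathsf X_a-\bar{\mathsf X}_a)\Big(\sum_{b<a}\mathsf Y_b+\sum_{b>a}\bar{\mathsf Y}_b\Big)+\sum_b\Big(\sum_{a<b}\mathsf X_a+\sum_{a>b}\bar{\mathsf X}_a\Big)(\mathsf Y_b-\bar{\mathsf Y}_b). \tag{10}$$
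Each of these two martingale sums has mean zero and $L^2$ norm at most $N^{3/2}/3$. The omitted diagonal $\sum_a\bar{\mathsf X}_a\bar{\mathsf Y}_a$ has norm at most $N/3$. Hence $\hat s-s$ has $L^2$ norm at most $2/\sqrt N$.

If $\check z$ is the truncation of a real $z$ to $[-1,1]$, then $e^{\check z}\le1+z+z^2$. Apply this successively to $z=\pm\sqrt{\Lambda/N}\,(\tilde g_a\xi_a^\top)_{jk}$ to obtain
$$\mathbb E\exp\big(\pm\sqrt{N\Lambda}\,(\check H-H)_{jk}\big)\le e^\Lambda.$$
Markov's inequality and a union bound give, for $z\ge0$,
$$\Pr(\check\varepsilon\ge\beta+z)\le2d^2e^{-\Lambda}e^{-\sqrt{N\Lambda}\,z}.$$
Integration proves the bound on $\mathbb E(\check\varepsilon-\beta)_+$, and also $\mathbb E(\check\varepsilon-\beta)_+^2\le1/N$. So $\varepsilon$ has $L^2$ norm at most $7\beta+5/\sqrt N\le19\sqrt{\Lambda/N}$. $\square$

### D. Proof of Lemma 5

Recall that $c=0$. Every matrix $E$ satisfies
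$$|A_k[E]|\le\|E\|_\infty\mathcal N_k,\qquad|\partial_jA_k[E]|\le\|E\|_\infty. \tag{11}$$
Rewriting $\Pi_k$ and using $|\phi_k|\le\frac12$, we obtain
$$\begin{aligned}\Pi_k&=\phi_kA_k[\hat H-H]+\max\big\{\phi_kA_k,\ |A_k[\check H]|-\phi_kA_k[\check H-H]-2\beta\mathcal N_k\big\}\\&\le\phi_kA_k[\hat H-H]+|A_k|+2(\check\varepsilon-\beta)_+\mathcal N_k.\end{aligned}$$

Define the weights $\varphi=1-\langle\xi',P'\bar g'\rangle$ and $\varphi_a=\varphi+\langle\xi',P'\bar{\mathsf Y}_a\rangle/N$. Both lie in $[\frac12,\frac32]$ and do not depend on $\xi$. By (10), $\mathbb E\hat s=\overline{\mathbb E}[\varphi_ag_a]$. Lemma 4(iii) and (5) now give
$$\mathbb E\hat\ell(u)\le\overline{\mathbb E}[\varphi_a\langle g_a,u\rangle]+\kappa\sum_k|A_k(u)|+\bar\gamma/N. \tag{12}$$

Let $\psi(u)=f_a(u,y)-f_a(x,y)-\langle g_a,u-x\rangle\ge0$. By Appendix C(i), $\mathbb E_\xi\langle g_a,R\xi\rangle\ge0$ for every $a,y$. Hence
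$$\overline{\mathbb E}[\varphi_a\langle g_a,u\rangle]\le\overline{\mathbb E}\big[\varphi_a(f_a(u,y)-f_a(x,y))\big]-\tfrac12\overline{\mathbb E}\psi(u)+\tfrac32\delta\tau.$$
Next, $A_k(u)=\overline{\mathbb E}[\xi_k(\psi(0)-\psi(u))]$, and Jensen's inequality gives $\overline{\mathbb E}\psi(0)\le\delta\tau$. Since $\kappa\sqrt d\le\frac12$,
$$\kappa\sum_k|A_k(u)|\le\tfrac12\overline{\mathbb E}\psi(u)+\tfrac12\delta\tau.$$
Insert both bounds into (12). By (9), replacing $\varphi_a$ with $\varphi$ costs at most $100\bar\gamma'/N$. Thus
$$\mathbb E\hat\ell(u)\le\overline{\mathbb E}[\varphi\bar f(u,y)]-\overline{\mathbb E}[\varphi\bar f(x,y)]+2\delta\tau+\frac{\bar\gamma+100\bar\gamma'}N. \tag{13}$$

The first term is at most $\max_v\bar f(u,v)$, because $\varphi\ge0$ has mean $1$.

For the second term, let $F(\xi')=-\mathbb E_\xi\bar f(x,y)$. Averaging the subgradient inequalities of the $y$-player shows that
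$$F_0(\xi'):=F(\xi')-\mathbb EF-\delta\langle\bar g',R'\xi'\rangle+\delta\tau'\ge0.$$
Clearly $\mathbb EF_0=\delta\tau'$. Since $\mathbb E[\xi'\xi'^\top]=I/(m+2)$,
$$\mathbb E[\varphi F]=\mathbb EF-50\|\bar g'\|_{\Omega'}^2+\mathbb E[(\varphi-1)F_0]\le\mathbb EF-50\|\bar g'\|_{\Omega'}^2+\tfrac12\delta\tau'.$$
Substitution into (13) proves the lemma. $\square$

### E. Proof of Lemma 6

We first bound the slopes of $\Pi_k$. Where the first entry of its maximum is active, $|A_k[\check H]|\le4\beta\mathcal N_k$. Lemma 3 and (11) therefore bound the $j$th partial derivative of the maximum by $|H_{jk}|+\check\varepsilon+4\beta$ on either branch. The other term of $\Pi_k$ contributes at most $\frac32(\hat\varepsilon+\check\varepsilon)$. Also, the maximum lies within $2\beta\mathcal N_k$ of $|A_k[\check H]|$. Thus
$$|\partial_j\Pi_k|\le|H_{jk}|+\varepsilon,\qquad\sup_X\big|\Pi_k-|A_k|\big|\le\sqrt d\,\varepsilon. \tag{14}$$

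Split $s=s^++s^-$, where $s^-$ keeps the coordinates with $\eta r_j<\bar\gamma$. Put
$$\alpha_j=|s_j^-|+\kappa\sum_k|H_{jk}|\le2,\qquad\Sigma=\|s\|_\Omega^2+\eta\tau.$$
Let $\Delta_l$ be the functional of Lemma 2(iii) for state $l$ and step size $\gamma_l$, and let $U_l=U_{w_l}$. The condition $2d\Lambda\gamma_l\alpha_j\le1$ holds. By (4) and Lemma 4(i),
$$\sum_lq_l\gamma_l\Big[\|s^+\|^2+6d\Lambda\sum_j\alpha_j^2\,\mathbb E|(U_l)_j|\Big]\le\bar\gamma\|s^+\|^2+\frac\eta2\sum_jr_j\alpha_j^2\le\Sigma. \tag{15}$$

*The mean increment.* We have $\mathbb EU=0$, $\Pi_k\ge\phi_kA_k[\hat H]$ and $\mathbb E\hat H=H$. With $U$ independent of the samples, Lemmas 3 and 4(i) give
$$\mathbb E\hat\ell(U)\ge\kappa\,\mathrm{tr}\big(RH\,\mathbb E[\phi(U)(R^{-1}U)^\top]\big)\ge4\delta\tau.$$
Apply (3) to $\hat\ell$ with $v=\hat s-s^-$, $\alpha_0=\kappa d\varepsilon$ and $z=0$. By (14), (15) and Lemma 4(iii),
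$$\begin{aligned}\mathbb E\sum_lq_l\Delta_l(\hat\ell)&\le-4\delta\tau+\Sigma+\bar\gamma\,\mathbb E\big[\|\hat s-s\|^2+4d^4\Lambda\kappa^2\varepsilon^2\big]\\&\le-4\delta\tau+\Sigma+5\bar\gamma/N.\end{aligned} \tag{16}$$

*The cost of mixing.* Define
$$\ell^0=\langle s,\cdot\rangle+\kappa\sum_k|A_k|,\qquad\mu_l=\Delta_l(\ell^0),\qquad z_l=\Delta_l(\hat\ell)-\mu_l-\frac{224\gamma_l}N.$$
Lemma 2 and (5) give $Z_l^+-Z_l\le\mu_l+z_l$. The Lipschitz property of $\Delta_l$ gives $|\mu_l|\le\sup_X|\ell^0|\le2$ and, with (14),
$$|z_l|\le\bar z:=\|\hat s-s\|+\kappa d^{3/2}\varepsilon+1/N.$$
By Lemma 4(iii), $\mathbb E\bar z^2\le16/N$.

Separate $\mu_l$ from $z_l$ by Cauchy–Schwarz. For the first factor, use $e^t\le1+t+t^2$ for $|t|\le1$. For the second, use Hoeffding's lemma. This gives
$$\begin{aligned}\mathcal P^+-\mathcal P&\le\frac1{2\gamma_0}\Big[\ln\sum_lq_le^{2\gamma_0\mu_l}+\ln\sum_lq_le^{2\gamma_0z_l}\Big]\\&\le\sum_lq_l(\mu_l+z_l)+2\gamma_0\sum_lq_l\mu_l^2+\gamma_0\bar z^2.\end{aligned} \tag{17}$$

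To bound the middle term, write $\mu_l=\tilde\mu_l-\langle s,c_l\rangle$. Then $|\tilde\mu_l|\le4$ and
$$\tilde\mu_l=\big[\Delta_l(\ell^0)+\mathbb E\ell^0(U_l)\big]-\kappa\sum_k\mathbb E|A_k(U_l)|.$$
Apply (3) to $\ell^0$ with $v=s^+$ and $\alpha_0=0$. By (15), (4) and Lemma 4(i),
$$\sum_lq_l|\tilde\mu_l|\le\Sigma+\kappa d^{3/2}\tau\le2\Sigma/\eta.$$
Jensen's inequality, $\|U\|\le1$ and (4) give
$$\gamma_0\sum_lq_l\langle s,c_l\rangle^2\le\gamma_0\mathbb E\langle s,U\rangle^2\le2\gamma_0\Big[\|s^+\|^2+d^{3/2}\sum_jr_j(s_j^-)^2\Big]\le2\Sigma.$$
Since $\mu_l^2\le2\langle s,c_l\rangle^2+8|\tilde\mu_l|$ and $32\gamma_0\le\eta$, the middle term of (17) is at most $9\Sigma$.

Combining (16) and (17), we conclude that
$$\mathbb E\mathcal P^+-\mathcal P\le10\Sigma-4\delta\tau-203\bar\gamma/N.$$
Finally, $10\eta\le\delta$, and Lemma 4(ii) gives $10\|s\|_\Omega^2\le20\|\bar g\|_\Omega^2+3\|\bar g'\|_{\Omega'}^2$. $\square$
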